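# Universal Stationary Kernels in Any Dimension: Spectra, Curves and Pick Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous stationary kernel on $\mathbb R^d$ separates all finite measures iff its spectrum, the support of its Fourier transform, is the whole space. Separating compactly supported measures, which is the same as being $c$-universal, takes far less. How much less was known for $d=1$. We consider three questions in arbitrary dimension.

- (I) Which spectra give a $c$-universal kernel?
- (II) If the kernel is not $c$-universal, on how large a set is it universal, and how well does it approximate a plane wave?
- (III) Can this be decided by counting frequencies?

We answer (I) for all spectra, and (II) up to a factor $d$, by showing that one-variable interpolation along complex curves is a nearly optimal approximation scheme. The resulting criterion asks for finite Pick matrices to be positive semi-definite. The same method treats sub-Gaussian measures and gives a Müntz theorem for arbitrary sets of monomials in several variables. The answer to (III) is negative, contrary to a conjecture of Simon-Gabriel and Schölkopf. Their threshold $r^d$ does become correct, up to logarithms, once the frequencies are randomly perturbed.

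## 1 Introduction

Many consistency results for kernel methods assume that the reproducing kernel Hilbert space (RKHS) approximates every continuous function uniformly on compact sets. Such kernels are called $c$-universal. Dually, their kernel mean embedding is injective on compactly supported measures. For smooth stationary kernels it is then injective on compactly supported Schwartz distributions too (Simon-Gabriel and Schölkopf, 2016).

For a stationary kernel, this property depends only on the spectrum $S$. It says that no non-zero compactly supported measure has a Fourier transform vanishing on $S$ (Micchelli et al., 2006). The problem is to recognise such sets. On the line, they are those with an accumulation point or with infinite Beurling–Malliavin density (Beurling and Malliavin, 1967; Wang and Zhang, 2013). For $d\geq2$, Simon-Gabriel and Schölkopf (2016, Section 6.2) expected universality to fail exactly when $S$ has $O(r^d)$ points in the ball of radius $r$, and left this open.

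We give a necessary and sufficient condition for every $d$ and every $S$. To approximate the plane wave of frequency $\xi$, draw a complex curve through $\xi$ and through many points of $S$, and interpolate along it. Each point of $S$ on the curve reduces the error, and each excursion away from $\mathbb R^d$ increases it. Theorem 2 shows that, up to a factor $d$ in the exponent and in the size of the domain, no approximation does better than the best curve. Its constant does not depend on $S$, so it also covers any finite set of Fourier features. Theorem 3 deduces the criterion for universality. Table 1 places it next to two variants.

| Kernel | Property | Cost of a curve $\gamma$ | Criterion |
|---|---|---|---|
| stationary | characteristic to compactly supported measures | mean of $\lvert\operatorname{Im}\gamma\rvert$ | Theorem 3 |
| stationary | characteristic to sub-Gaussian measures | mean of $\lvert\operatorname{Im}\gamma\rvert^2$ | Theorem 5 |
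| power series | universal over $L^p([0,1]^d)$ | none, but $\gamma$ stays in a product of half-planes | Theorem 6 |

*Table 1: Three problems decided by curves through the frequencies.*

The criterion is variational, and the obvious simpler ones are false. In every dimension there are $c$-universal kernels with $o(r)$ frequencies in the ball of radius $r$; Theorem 7 gives the exact threshold. Testing along straight lines is not enough either, even when $S$ is a union of lines (Proposition 8). The exponent $d$ reappears for randomly perturbed frequencies (Theorem 9).

Section 2 sets the notation. Section 3 treats (I) and (II), Section 4 the two variants, and Section 5 question (III). Section 6 discusses earlier work. Appendix A contains the deferred proofs, and Appendix B states the known results (B1)–(B8) that we use.

## 2 Definitions and Notations

**Input space.** Functions and measures on $\mathbb R^d$ are complex-valued. For $z,w\in\mathbb C^d$, let $\langle z,w\rangle=\sum_l z^lw^l$, with coordinates as superscripts. $B_r$ is the closed ball of radius $r$ in $\mathbb R^d$. The letter $K$ denotes a compact convex set with $0$ in its interior, and $h_K(y)=\max_{x\in K}\langle x,y\rangle$.

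**Fourier transform.** We set $e_z(x)=e^{-\mathrm i\langle z,x\rangle}$ and $\hat\mu(z)=\int e_z\,d\mu$. If $\mu$ is supported in $K$ and has total variation $\|\mu\|$, then $|\hat\mu(z)|\le\|\mu\|e^{h_K(\operatorname{Im}z)}$.

**Kernels and spectra.** Stationary kernels are assumed continuous. Thus $k(x,y)=\int e_\lambda(x-y)\,d\Lambda(\lambda)$ for a finite positive measure $\Lambda$. The *spectrum* is $S=\operatorname{supp}\Lambda$, and every closed set is a spectrum. For $1\le q\le d$, a set has *codimension at most $q$* if it is the closure of a union of smooth submanifolds of $\mathbb R^d$ of dimension at least $d-q$. Every closed set has codimension at most $d$.

**Universality.** The RKHS $\mathcal H_k$ consists of the functions $\int e_\lambda\, g(\lambda)\,d\Lambda(\lambda)$ with $g\in L^2(\Lambda)$. So a finite measure $\mu$ annihilates $\mathcal H_k$ iff $\hat\mu=0$ on $S$. By Hahn–Banach, the closure of $\mathcal H_k$ in $C(K)$ is the closed span of the $e_\lambda$, $\lambda\in S$. For $\xi\in\mathbb R^d$, let
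$$E_K(\xi)=\inf_{f\in\mathcal H_k}\ \max_K|e_\xi-f| .$$
The kernel is *universal on $K$* if $\mathcal H_k$ is dense in $C(K)$, that is, if $E_K\equiv0$. Its *radius of universality* $R_K$ is the supremum of the $r>0$ for which it is universal on $rK$, or $0$ if there is none. It is *$c$-universal* if $R_K=\infty$. It is *characteristic* to a space of measures if $\mu\mapsto\int k(\cdot,x)\,d\mu(x)$ is injective there.

**Curves.** Let $\Pi\subset\mathbb C^d$ be an open convex set containing $S$, and $\varphi$ a real convex function on $\Pi$. A *curve* is a holomorphic map $\gamma$ from a neighbourhood of the closed unit disc into $\Pi$. Its *count* and its *cost* are
$$N(\gamma)=\sum_{|a|<1,\ \gamma(a)\in S}\log\frac1{|a|},\qquad m_\varphi(\gamma)=\int\varphi\circ\gamma\ d\sigma ,$$
where $\sigma$ is the uniform probability on the unit circle. The *gain* at $\xi\in\Pi\setminus S$ is
$$G_\varphi(\xi)=\sup_{\gamma(0)=\xi}\big[N(\gamma)-m_\varphi(\gamma)\big].$$
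Counts and gains may be infinite. Unless stated otherwise, $\Pi=\mathbb C^d$. We write $m_K$ and $G_K$ when $\varphi(z)=h_K(\operatorname{Im}z)$.

**Nodes.** A *system of nodes* at $\xi$ consists of distinct points $a_0=0,a_1,\dots,a_n$ of the open unit disc and of frequencies $\lambda_0=\xi$ and $\lambda_1,\dots,\lambda_n\in S$. Its count is $N=\sum_{j\ge1}\log(1/|a_j|)$.

## 3 Curves Decide Universality

We first turn a curve into an approximation scheme. We then show that such schemes are nearly optimal, and deduce the criterion.

### 3.1 Interpolation Along a Curve

Let $\gamma(0)=\xi\notin S$, and let $a_1,\dots,a_n$ be distinct points of the open disc with $\gamma(a_j)=\lambda_j\in S$. Let $B$ be the Blaschke product with simple zeros $a_j$. Let $O$ be the outer function with modulus $e^{h_K(\operatorname{Im}\gamma)}$ on the circle. The residue theorem gives
$$\int e_{\gamma(\zeta)}(x)\,\frac{B(0)O(0)}{B(\zeta)O(\zeta)}\,d\sigma(\zeta)=e_\xi(x)-\sum_jc_j\,e_{\lambda_j}(x),\qquad c_j=-\frac{B(0)O(0)}{a_jB'(a_j)O(a_j)} .$$
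For $x\in K$, the integrand has modulus at most $|B(0)O(0)|=e^{m_K(\gamma)}\prod_j|a_j|$. Optimising over nodes and curves yields
$$E_K(\xi)\le e^{-G_K(\xi)} .\tag{1}$$

The dual form of this bound is Jensen's inequality for $F\circ\gamma$. If $F$ is holomorphic on $\Pi$, vanishes on $S$ and satisfies $|F|\le Ce^{\varphi}$, then
$$|F(\xi)|\le Ce^{-G_\varphi(\xi)} .\tag{2}$$

### 3.2 No Scheme Does Much Better

Everything now rests on a converse to (2). When no curve forces $F(\xi)$ to be small, some $F$ is indeed not small there.

**Proposition 1.** *Let $S\subset\mathbb R^d\cap\Pi$ have codimension at most $q$. Let $\xi\in\Pi\setminus S$ satisfy $G:=G_\varphi(\xi)<\infty$. Then there is a holomorphic function $F$ on $\Pi$ with $F=0$ on $S$, $F(\xi)=1$ and*
$$\int_\Pi\frac{|F(z)|^2e^{-2q\varphi(z)}}{(1+|z-\xi|^2)^{d+2}}\,dV(z)\le Ce^{2qG}.\tag{3}$$
*Here $V$ is Lebesgue measure on $\mathbb C^d$, and $C$ depends only on $d$ and on $\rho=\min(1,\operatorname{dist}(\xi,\partial\Pi))$.*

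*Proof.* We first build a plurisubharmonic (psh) function with poles on $S$, and then use it as a weight.

*Step 1: the cost as an extra coordinate.* Consider the convex domain
$$X=\{(z,w)\in\Pi\times\mathbb C:\operatorname{Re}w>\varphi(z)\}.$$
Let $v$ be the envelope given by (B1) for the indicator function of $X\cap(S\times\mathbb C)$. Then $v\le0$, and by translation invariance $v$ does not depend on $\operatorname{Im}w$.

Let $(\gamma,\omega)$ be a curve in $X$ with centre $(\xi,t)$, $t$ real. Then $m_\varphi(\gamma)\le\int\operatorname{Re}\omega\,d\sigma=t$. The multiplicity of $(\gamma,\omega)$ at any point is at most that of $\gamma$. By Lemma 10 in Appendix A.1, counting with multiplicities does not change the gain. Hence the count of $(\gamma,\omega)$ with multiplicities is at most $G+t$, and
$$v(\xi,t)\ge-G-t .$$

*Step 2: eliminating that coordinate.* Put
$$u(z)=\inf_{t>\varphi(z)}\big[v(z,t)+t\big].$$
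Then $u(\xi)\ge-G$, and $u$ is psh on $\Pi$ by (B2). Since $v\le0$, we have $u\le\varphi$. For $\lambda\in S$ and $t>\varphi(\lambda)$, the function $v$ has Lelong number at least $1$ at $(\lambda,t)$. Therefore
$$u(z)\le v(z,t)+t\le\log|z-\lambda|+O(1)\qquad(z\to\lambda).\tag{4}$$

*Step 3: a holomorphic function.* By (B3a), there is a holomorphic $f$ on the complex ball $U$ of centre $\xi$ and radius $\rho$ with $f(\xi)=1$ and
$$\int_U|f|^2e^{-2qu}\,dV\le Ce^{-2qu(\xi)}\le Ce^{2qG}.$$
Fix a smooth cut-off $\chi$, compactly supported in $U$ and equal to $1$ on the ball of half the radius. Use (B3b), with the origin moved to $\xi$ and the weight $2qu+2d\log|z-\xi|$, to solve $\bar\partial s=f\,\bar\partial\chi$ with
$$\int_\Pi\frac{|s|^2e^{-2qu}}{|z-\xi|^{2d}(1+|z-\xi|^2)^2}\,dV\le Ce^{2qG}.$$
Near $\xi$, the function $s$ is holomorphic, $u$ is bounded above and $|z-\xi|^{-2d}$ is not integrable. So $s(\xi)=0$. Thus $F=\chi f-s$ is holomorphic, $F(\xi)=1$, and (3) holds with $u$ in place of $\varphi$. As $u\le\varphi$, it holds as stated.

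*Step 4: $F$ vanishes on $S$.* The function $|F|^2e^{-2qu}$ is locally integrable. If $q=d$, then (4) gives $e^{-2qu}\ge c|z-\lambda|^{-2d}$ near $\lambda\in S$, which forces $F(\lambda)=0$.

Suppose now that $q<d$. By (B4), the set $A$ where $u$ has Lelong number at least $1$ is analytic, and it contains $S$. Let $Z$ be an irreducible component of $A$ of complex codimension at most $q$. Locally $u\le\log\operatorname{dist}(\cdot,Z)+O(1)$. So $e^{-2qu}$ is not integrable near any regular point of $Z$, and $F=0$ on $Z$.

Let $M\subset S$ be a submanifold of dimension at least $d-q$. If an analytic set contains an open piece of $M$, one of its smooth strata contains a smaller open piece. The tangent spaces of that stratum contain the complexified tangent spaces of $M$, so its complex dimension is at least $d-q$. Hence the components of $A$ of larger codimension, which form a locally finite family, meet $M$ in a nowhere dense set. By continuity, $F=0$ on $M$, and then on $S$. ∎

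Here is the main estimate.

**Theorem 2 (Approximation error).** *For every $K$ and $\varepsilon>0$ there is $c=c(d,K,\varepsilon)>0$ with the following property. For every stationary kernel whose spectrum $S$ has codimension at most $q$, and every $\xi\in\mathbb R^d\setminus S$,*
$$E_K(\xi)\le e^{-G_K(\xi)}\qquad\text{and}\qquad E_{(q+\varepsilon)K}(\xi)\ge c\,e^{-qG_K(\xi)} .$$
*One may always take $q=d$.*

*Proof.* The first bound is (1). For the second, assume $G=G_K(\xi)<\infty$ and take $F$ from Proposition 1. The mean value inequality on unit balls gives
$$|F(z)|\le Ce^{qG}(1+|z-\xi|)^{d+2}e^{qh_K(\operatorname{Im}z)}.$$
Fix a smooth $\beta$ supported in $\varepsilon K$ with integral $1$. By the Paley–Wiener theorem, $F(z)\hat\beta(z-\xi)=\hat\mu(z)$ for a measure $\mu$ supported in $(q+\varepsilon)K$. The integral of $|\hat\mu|$ over $\mathbb R^d$ is at most $Ce^{qG}$. This bounds the density of $\mu$, so $\|\mu\|\le Ce^{qG}$. All constants depend only on $d$, $K$ and $\varepsilon$. Since $\mu$ annihilates $\mathcal H_k$ and $\int e_\xi\,d\mu=1$, we get $E_{(q+\varepsilon)K}(\xi)\ge1/\|\mu\|$. ∎

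### 3.3 The Criterion

Define the *curve density* of $S$ as
$$\delta_K(S)=\inf\{r>0: G_{rK}(\xi)<\infty\ \text{ for some }\xi\in\mathbb R^d\setminus S\},$$
with $\inf\emptyset=\infty$. It is the count per unit of cost that curves can achieve from every starting point.

**Theorem 3 (Characterisation of $c$-universal stationary kernels).** *Let $k$ be a stationary kernel on $\mathbb R^d$ whose spectrum $S$ has codimension at most $q$. Then*
$$\delta_K(S)\le R_K\le q\,\delta_K(S).\tag{5}$$
*Moreover, the following are equivalent.*

1. *$k$ is $c$-universal, that is, characteristic to the compactly supported measures.*
2. *For every $\xi\in\mathbb R^d\setminus S$,*
$$\sup_{\gamma(0)=\xi}\ \frac{N(\gamma)}{1+\int|\operatorname{Im}\gamma|\,d\sigma}=\infty .$$
3. *For every $\xi\in\mathbb R^d\setminus S$ and $M>0$, there are a system of nodes at $\xi$ and numbers $w_0,\dots,w_n\in\mathbb C$ such that $N\ge M(1+\operatorname{Re}w_0)$ and the $2d$ matrices*
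$$\left[\frac{w_i+\bar w_j\pm\mathrm i(\lambda_i^l-\lambda_j^l)}{1-a_i\bar a_j}\right]_{i,j=0}^n,\qquad l=1,\dots,d,$$
*are positive semi-definite.*

*Proof.* If $r<\delta_K(S)$, then (1) gives $E_{rK}=0$ off $S$, and $E_{rK}=0$ on $S$ in any case. If $G_{rK}(\xi)<\infty$ for some $\xi$, Theorem 2 shows that $k$ is not universal on $(q+\varepsilon)rK$. This proves (5). Condition 2 says that $\delta_{B_1}(S)=\infty$, so it is equivalent to Condition 1.

Assume Condition 2. Take a curve and finitely many nodes on it with $N\ge M(1+\int|\operatorname{Im}\gamma|\,d\sigma)$. Let $\omega$ be holomorphic in the disc, with real part the Poisson integral of $|\operatorname{Im}\gamma|$. Then each $\omega\pm\mathrm i\gamma^l$ has non-negative real part. By (B5), Condition 3 holds with $w_j=\omega(a_j)$.

Assume Condition 3. By (B5), there are holomorphic $g^l_\pm$ with non-negative real part and $g^l_\pm(a_j)=w_j\pm\mathrm i\lambda^l_j$. Put $\gamma^l=(g^l_+-g^l_-)/2\mathrm i$. Then $\gamma(a_j)=\lambda_j$ and $|\operatorname{Im}\gamma^l|\le\operatorname{Re}(g^l_++g^l_-)/2$. So the curves $\zeta\mapsto\gamma(t\zeta)$, $t<1$, have cost at most $d\operatorname{Re}w_0$. As $t\to1$, the lower limit of their counts is at least $N$. Condition 2 follows. ∎

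If $k$ is $(m,m)$-times continuously differentiable, these conditions also say that $k$ is characteristic to the compactly supported distributions of order $m$ (Simon-Gabriel and Schölkopf, 2016, Section 6.2).

**Remark 4 (Both bounds in (5) are attained).** If $q=1$, then $R_K=\delta_K(S)$. This covers all unions of hypersurfaces and all spectra on the line.

For the upper bound, let $S=\mathbb Z^q\times\mathbb R^{d-q}$ and $K=[-1,1]^d$. Periodicity and the Stone–Weierstrass theorem give $R_K=\pi$. The function $F(z)=\prod_{l\le q}\sin\pi z^l$ vanishes to order $q$ on $S$, so Jensen's inequality gives $qN(\gamma)\le\pi m_K(\gamma)-\log|F(\gamma(0))|$. Hence $\delta_K(S)\le\pi/q$, and $R_K=q\,\delta_K(S)$.

## 4 Beyond Compact Supports and Stationarity

Proposition 1 leaves the cost and the domain free. Two other choices give simpler matrix conditions.

### 4.1 Sub-Gaussian Measures

Call $\mu$ *sub-Gaussian* if $\int e^{b|x|^2}d|\mu|<\infty$ for some $b>0$. The matching cost is quadratic, so the cheapest curve through given nodes is a kernel interpolant in the Hardy space. The following is proved in Appendix A.2.

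**Theorem 5.** *A stationary kernel with spectrum $S$ is characteristic to the sub-Gaussian measures iff, for every $\xi\in\mathbb R^d\setminus S$,*
$$\sup\ \frac{N}{1+\sum_{i,j=1}^n(\Gamma^{-1})_{ij}\langle\lambda_i-\xi,\lambda_j-\xi\rangle}=\infty,\qquad\text{where }\ \Gamma=\left[\frac{a_i\bar a_j}{1-a_i\bar a_j}\right]_{i,j=1}^n$$
*and the supremum runs over all systems of nodes at $\xi$.*

### 4.2 Power Series Kernels

Let $S\subset\mathbb N^d$ and $k(x,y)=\sum_{\lambda\in S}b_\lambda x^\lambda y^\lambda$ on $[0,1]^d$, with positive summable coefficients. Here $x^\lambda$ is the monomial with multi-index $\lambda$. The RKHS is dense in $L^p$ iff these monomials span a dense subspace. Deciding this is the Müntz problem in several variables. The cost is now $\varphi=0$, so the factor $d$ does no harm.

**Theorem 6 (Müntz theorem in several variables).** *For $0<c<1$, let $(P_c)$ be the following property. At every $\xi\in(0,\infty)^d\setminus S$, there are systems of nodes of arbitrarily large count for which the $d$ matrices*
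$$\left[\frac{\lambda_i^l+\lambda_j^l+2c}{1-a_i\bar a_j}\right]_{i,j=0}^n,\qquad l=1,\dots,d,$$
*are positive semi-definite. If $(P_c)$ holds, $\mathcal H_k$ is dense in $L^p([0,1]^d)$ for $1\le p<1/c$. If it fails, $\mathcal H_k$ is not dense for $1/c<p<\infty$. In particular, $\mathcal H_k$ is dense in every $L^p$, $p<\infty$, iff $(P_c)$ holds for every $c$.*

The proof is in Appendix A.3.

## 5 Can the Curves Be Dispensed With?

### 5.1 Does the Counting Function Decide?

It does not. A large spectrum guarantees nothing when $d\ge2$: if $S$ lies in a hyperplane through the origin, all functions of $\mathcal H_k$ are constant along its normal. A small spectrum does rule out universality, but the threshold does not depend on the dimension.

**Theorem 7.** *Let $d\ge1$ and let $n:[1,\infty)\to[0,\infty)$ be non-decreasing.*

1. *If $\int_1^\infty n(r)^2r^{-3}\,dr<\infty$, every stationary kernel with $\#(S\cap B_r)\le n(r)$ for large $r$ has $R_K=0$.*
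2. *Otherwise, some real $c$-universal stationary kernel on $\mathbb R^d$ has $\#(S\cap B_r)\le n(r)$ for all $r\ge1$.*

The proof is in Appendix A.4. In particular, about $r/\sqrt{\log r}$ frequencies can suffice. This disproves the conjecture of Simon-Gabriel and Schölkopf. It also contradicts one implication of the one-dimensional theorem in their Section 6.2. Their argument produces an entire function of exponential type, but not the polynomial bound on the real axis that the Paley–Wiener–Schwartz theorem requires.

In our example, the frequencies of each dyadic shell lie on one line through the origin. For $d\ge2$, rotating the shells brings them all onto a single line and destroys universality. So no criterion can work that inspects each shell separately, up to rotation.

### 5.2 Do Straight Lines Suffice?

A discrete spectrum may meet every line in at most two points, so the fair test for lines is a union of hypersurfaces. They fail it.

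Put $r_0=0$ and $r_j=2^{j^2}$ for $j\ge1$. Choose unit vectors $\theta_j\in\mathbb R^2$ that take infinitely many values, each of them infinitely often. Let
$$S=\bigcup_{j\ge1}\ \bigcup_{n\in\mathbb N,\ r_{j-1}<n\le r_j}\{\xi:\langle\theta_j,\xi\rangle=\pm n\}.$$

**Proposition 8.** *Every stationary kernel with this spectrum is $c$-universal. Yet every line not contained in $S$ meets $S$ in a set of Beurling–Malliavin density at most $6$.*

The proof is in Appendix A.5.

### 5.3 What If the Frequencies Are Perturbed?

Both examples rely on exact alignments. A bounded random perturbation destroys them, and the exponent $d$ then appears, however the frequencies are arranged.

**Theorem 9.** *Let $(b_i)$ be a sequence in $\mathbb R^d$ with $n(r)=\#\{i:|b_i|\le r\}$ finite for all $r$. Let $\lambda_i$ be independent random vectors with $|\lambda_i-b_i|\le1$ and with densities bounded by a common constant. Let $k$ have spectrum $\{\lambda_i\}$.*

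1. *If $n(r)=O\big(r^d/(\log r)^{2d+\varepsilon}\big)$ for some $\varepsilon>0$, then almost surely $R_K=0$.*
2. *If $\limsup_{r\to\infty} n(r)/(r\log r)^d=\infty$, then almost surely $k$ is $c$-universal.*

The proof is in Appendix A.6.

## 6 Conclusion

**Comparison with Related Literature.** Micchelli et al. (2006) reduced the universality of stationary kernels to a uniqueness problem and gave sufficient conditions. Sriperumbudur et al. (2010, 2011) settled the case of all finite measures. Wang and Zhang (2013) drew the one-dimensional criterion from the theorem of Beurling and Malliavin (1967).

In several variables, sufficient conditions for uniqueness and for Müntz-type density are due to Ronkin, Berndtsson (1978) and Kroó (1994), among others. The Beurling–Malliavin *multiplier* theorem has been extended by Cohen (2023), Vasilyev (2023), Bergman (2025) and Wei (2026). The passage from even to radial functions in Appendix A.4 is standard in that setting. For random frequencies on the line, see Ghosh (2012) and the references there. We know of no earlier necessary and sufficient density condition for arbitrary spectra when $d\ge2$.

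The idea that Jensen-type inequalities are the only obstruction to the existence of a function with prescribed zeros and growth is due to Khabibullin (2001), who developed it for zero sequences and divisors. A spectrum in $\mathbb R^d$ is usually not a divisor, and a hypersurface through it must first be found. For this we use the theory of disc envelopes of Poletsky (1993) and Lárusson and Sigurdsson (1998, 2003). The passage from Lelong numbers to zeros, with its factor $d$, is the method of Bombieri (1970). Our contribution is to combine these tools into a two-sided estimate for kernels, and to derive the criteria and examples above.

**Future Work and Closing Remark.** Our criterion involves an optimisation over systems of nodes of unbounded size. It is not a closed formula like the Beurling–Malliavin density. Remark 4 shows that the curve density need not equal the radius, and a formula for the exact radius of a discrete spectrum remains open. So do the endpoint $p=1/c$ in Theorem 6 and the best powers of the logarithm in Theorem 9.

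Theorem 2 also explains where the approximation power of a stationary kernel comes from. If its RKHS approximates a plane wave on every compact set, then the one-variable interpolation formula of Section 3.1 already does so.

## Appendix A. Proofs

### A.1 Multiplicities

The *multiplicity* $\operatorname{mult}_a\gamma$ is the order to which $\gamma-\gamma(a)$ vanishes at $a$.

**Lemma 10.** *The gain $G_\varphi(\xi)$ is unchanged if each term of $N(\gamma)$ is weighted by $\operatorname{mult}_a\gamma$.*

*Proof.* Let $\gamma(0)=\xi\notin S$. Take finitely many $a_j$ with $\gamma(a_j)=\lambda_j\in S$ and multiplicities $m_j$. Let $\ell$ equal $\xi$ near $0$ and $\lambda_j$ near $a_j$. Put $W(\zeta)=\zeta\prod_j(\zeta-a_j)^{m_j}$, and let $P$ be the Hermite interpolation polynomial of $\ell$ at the zeros of $W$. Then $\gamma=P+Wg$ with $g$ holomorphic.

Replace each $a_j$ by $m_j$ distinct nearby points, and let $\tilde W,\tilde P$ be the corresponding polynomials. By Hermite's contour formula, they tend to $W,P$ as the new points tend to the old ones. So $\tilde\gamma=\tilde P+\tilde Wg$ is eventually a curve in $\Pi$ with centre $\xi$, and its cost tends to that of $\gamma$. It takes the value $\lambda_j$ at the $m_j$ new points. Hence $\sum_jm_j\log(1/|a_j|)-m_\varphi(\gamma)\le G_\varphi(\xi)$. ∎

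### A.2 Proof of Theorem 5

If $\gamma(0)=\xi$ is real, then $2\int|\operatorname{Im}\gamma|^2d\sigma=\|\gamma-\xi\|_{H^2}^2$. The functions of $H^2$ vanishing at $0$ have reproducing kernel $\zeta\bar a/(1-\zeta\bar a)$. So the double sum in the statement is the minimum of $2\int|\operatorname{Im}\gamma|^2d\sigma$ over the curves through the given nodes. The supremum is therefore finite at $\xi$ iff $G_\varphi(\xi)<\infty$ for $\varphi(z)=r|\operatorname{Im}z|^2$ and some $r>0$.

Suppose that $\mu\ne0$ is sub-Gaussian and $\hat\mu=0$ on $S$. Then $|\hat\mu(z)|\le Ce^{|\operatorname{Im}z|^2/4b}$. By (2), the gain is finite at any real $\xi$ with $\hat\mu(\xi)\ne0$.

Conversely, suppose that the gain is finite at some $\xi$. Proposition 1 and the mean value inequality give an entire $F\not\equiv0$ that vanishes on $S$ and satisfies $|F(z)|\le C(1+|z|)^{d+2}e^{C|\operatorname{Im}z|^2}$. Then
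$$|F(z)e^{-\langle z,z\rangle}|\le C'e^{-|\operatorname{Re}z|^2/2+C'|\operatorname{Im}z|^2}.$$
Shift the Fourier inversion integral to $\operatorname{Im}z=x/2C'$. This shows that $F(z)e^{-\langle z,z\rangle}$ is the transform of a density of size $O(e^{-|x|^2/4C'})$. That density annihilates $\mathcal H_k$. ∎

### A.3 Proof of Theorem 6

Take $\Pi=\{z:\operatorname{Re}z^l>-c\text{ for all }l\}$ and $\varphi=0$. By (B5), the $d$ matrices are positive semi-definite iff some holomorphic map from the open disc to $\Pi$ passes through the nodes. Dilating the disc as in Theorem 3, we see that $(P_c)$ holds iff $G_0(\xi)=\infty$ for all $\xi\in(0,\infty)^d\setminus S$. Let $p'$ be the exponent conjugate to $p$, and $\mathbf 1=(1,\dots,1)$.

Assume $(P_c)$ and $p<1/c$. Let $f\in L^{p'}$ annihilate the monomials. Since $x^{-c\mathbf 1}\in L^p$, the function $F(z)=\int f(x)x^z\,dx$ is bounded and holomorphic on $\Pi$. It vanishes on $S$, and hence on $(0,\infty)^d$ by (2). So $F\equiv0$, all moments of $f$ vanish, and $f=0$.

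Assume that $(P_c)$ fails, and let $1/p<c'<c$. Proposition 1 gives $F\not\equiv0$ vanishing on $S$. By the mean value inequality, it grows at most polynomially on the set where $\operatorname{Re}z^l\ge-c'$ for all $l$. Divide it by a power of $\prod_l(z^l+2)$, so that $|F(z)|\le C\prod_l|z^l+2|^{-2}$ there. Put
$$f(x)=\frac1{(2\pi\mathrm i)^d}\int_{\operatorname{Re}z=-c'\mathbf 1}F(z)\,x^{-z-\mathbf 1}\,dz .$$
Then $|f(x)|\le Cx^{(c'-1)\mathbf 1}$, so $f\in L^{p'}([0,1]^d)$. Fubini's theorem and Cauchy's formula in each variable give $\int_{[0,1]^d}f(x)x^z\,dx=F(z)$ whenever $\operatorname{Re}z^l>-c'$ for all $l$. Thus $f$ is non-zero and annihilates the monomials. ∎

### A.4 Proof of Theorem 7

*Part 1.* The hypothesis implies $n(r)=o(r)$. Let $T=\{\pm|\lambda|:\lambda\in S\}$. Fix $D>0$ and disjoint bounded intervals $I$ with $\#(T\cap I)\ge D|I|$.

Those far from the origin satisfy $|I|\le\operatorname{dist}(0,I)$, and the others lie in a bounded set. For large $j$, those at distance between $2^j$ and $2^{j+1}$ have total length at most $2n(2^{j+2})/D$. They contribute at most $(2n(2^{j+2})/D)^24^{-j}$ to the series in (B6), and these terms are summable. So $T$ has density $0$.

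By (B6), for each $\varepsilon>0$ some $f\not\equiv0$, the transform of a smooth function supported in $[-\varepsilon,\varepsilon]$, vanishes on $T$. The function $g(t)=f(t)f(-t)$ is even, so $F(z)=g(\sqrt{\langle z,z\rangle})$ is entire. It vanishes on $S$ and decreases rapidly on $\mathbb R^d$. Since $|\operatorname{Im}\sqrt{\langle z,z\rangle}|\le|\operatorname{Im}z|$, it is the transform of a non-zero measure on $B_{2\varepsilon}$.

*Part 2.* For $j\ge1$, let $\Delta_j=n(2^j)-n(2^{j-1})$. The sequence $2^{-j}(n(2^j)-n(1))$ is not square-summable, and it is the convolution of $2^{-j}\Delta_j$ with a geometric sequence. So $2^{-j}\Delta_j$ is not square-summable. Neither is $2^{-j}m_j$, where $m_j=\min(\lfloor\Delta_j/2\rfloor,2^j)$.

Split the indices into sets $J_1,J_2,\dots$ such that $\sum_{j\in J_l}4^{-j}m_j^2=\infty$ for each $l$. Let $(v_l)$ be a dense sequence of unit vectors. For $j\in J_l$, choose $m_j$ numbers $t\in[2^j,2^j+1)$ and put the points $\pm tv_l$ into $S$. Then $S$ is symmetric and $\#(S\cap B_r)\le n(r)$.

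Fix $l$ and $D\ge1$. The intervals $[2^j,2^j+m_j/D)$ with $j\in J_l$ and $m_j\ge D$ show that $S$ has density at least $D$ on the line $\mathbb Rv_l$. Let $\mu$ be compactly supported with $\hat\mu=0$ on $S$. The restriction of $\hat\mu$ to that line is the transform of a compactly supported measure on $\mathbb R$, so it vanishes by (B6). The lines are dense, so $\mu=0$. ∎

### A.5 Proof of Proposition 8

*Density on lines.* Parametrise the line as $\xi_0+tv$ with $|v|=1$. It meets each line of $S$ at most once. Let $I$ be a parameter interval at distance $r$ from $0$. If $|I|\ge r$, then $I$ contains at most $2(|\xi_0|+2|I|)$ intersection points. This is less than $6|I|$ unless $I$ lies in a fixed bounded set.

Now let $|I|<r$ with $r$ large. Only the $O(\log r)$ blocks $j$ with $r_{j-1}<3r$ can meet the segment, each in at most $|\langle\theta_j,v\rangle||I|+1$ points. At most two of them have $r_j>r$. Any other block that meets the segment satisfies $|\langle\theta_j,v\rangle|\le(r_j+|\xi_0|)/r$, and these bounds sum to at most $3$. So $I$ contains at most $5|I|+O(\log r)$ points.

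Intervals with at least $6|I|$ points therefore have length $O(\log(2+r))$. For a disjoint family of them, the series in (B6) converges.

*Universality.* Suppose that $\mu\ne0$ has compact support and $\hat\mu=0$ on $S$. Then $\hat\mu$ also vanishes on the complexified lines. Let $L$ be the convex hull of the support and $h$ its support function. Fix a value $\theta$ of the sequence $(\theta_j)$ and a unit vector $v\perp\theta$. We show that the face of $L$ with outer normal $v$ has length at least $2\pi$. This holds for infinitely many directions, which contradicts the finite perimeter of $L$.

Let $\eta>0$. For some real $\xi_0$, the image of $e_{\xi_0}\mu$ under $x\mapsto\langle v,x\rangle$ is non-zero and the maximum $b$ of its support exceeds $h(v)-\eta$. Otherwise the restriction of $\mu$ to $\{\langle v,x\rangle>h(v)-\eta\}$ would have zero Fourier transform. By (B7), for almost every $\alpha\in(0,\pi)$,
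$$\log|\hat\mu(\xi_0+Re^{\mathrm i\alpha}v)|=bR\sin\alpha+o(R).$$

Fix $0<\tau<1$ and let $R=r_j\to\infty$ along the $j$ with $\theta_j=\theta$. The function $\zeta\mapsto\hat\mu(\xi_0+Re^{\mathrm i\alpha}v+\zeta\theta)$ vanishes at $\zeta=\pm n-\langle\theta,\xi_0\rangle$ for $r_{j-1}<n\le r_j$. Since $r_{j-1}=o(R)$, these zeros contribute $2\tau R+o(R)$ to Jensen's formula on $|\zeta|\le\tau R$. Dividing by $R$ gives
$$b\sin\alpha+2\tau\le\frac1{2\pi}\int_0^{2\pi}h(v\sin\alpha+\tau\theta\sin t)\,dt .$$
Let $\alpha\to\pi/2$ and then $\eta\to0$, so that
$$2\le\frac1{2\pi}\int_0^{2\pi}\frac{h(v+\tau\theta\sin t)-h(v)}\tau\,dt .$$
As $\tau\to0$, the right side tends to the length of the face divided by $\pi$. ∎

### A.6 Proof of Theorem 9

Let $M$ bound the densities.

*Part 1.* Fix a large $j$, put $R=2^j$, and consider the indices $i$ with $R\le|b_i|<2R$. There are at most $R^d$ of them. Choose $p$ with $1\le p\le CRj^{-2-\varepsilon/d}$ such that the dimension of the polynomials of degree at most $p$ exceeds their number.

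Given the other $\lambda_{i'}$ of this shell, take a real polynomial $P_i$ of degree at most $p$ that vanishes at them and has maximum modulus $1$ on $B_{4R}$. By (B8a),
$$\mathbb P\big(|P_i(\lambda_i)|\le R^{-(2d+1)p}\big)\le CMR^{-d-1}.$$
By Borel–Cantelli, almost surely none of these events occurs for large $j$. Bernstein's growth inequality for polynomials then shows that $L_i=P_i/P_i(\lambda_i)$ satisfies $|L_i(z)|\le R^{(2d+2)p}(1+|z|/R)^p$ on $\mathbb C^d$.

Put $m_j=(3d+5)jp$ and
$$Q_j(z)=1-\sum_iL_i(z)\left(\frac{\langle z,\lambda_i\rangle}{|\lambda_i|^2}\right)^{m_j}.$$
Then $Q_j$ vanishes at the frequencies of the shell, and $Q_j(0)=1$. For $|z|\le R/4$ the bracket has modulus at most $1/2$, so $|Q_j-1|\le2^{-j}$. For all $z$,
$$\log|Q_j(z)|\le2^{-j}+Am_j\log(1+|z|^2/R^2),$$
with an integer $A$ independent of $j$.

Let $\operatorname{sinc}t=\sin t/t$. For real $t$ we have $\operatorname{sinc}^2t\le(1+t^2/3)^{-1}$. Hence
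$$F_j(z)=Q_j(z)\prod_{l=1}^d\operatorname{sinc}(z^l/R)^{6Am_j}$$
is bounded by $\exp(2^{-j})$ on $\mathbb R^d$. It has exponential type at most $\tau_j=6Am_j2^{-j}$ in each variable. By Phragmén–Lindelöf, $|F_j(z)|\le\exp(2^{-j}+\tau_j\sum_l|\operatorname{Im}z^l|)$.

Now $\tau_j=O(j^{-1-\varepsilon/d})$ is summable. So $\prod_{j\ge j_0}F_j$ converges locally uniformly to a non-zero function, bounded on $\mathbb R^d$, whose type tends to $0$ as $j_0$ grows. Multiply it by a polynomial vanishing at the finitely many remaining frequencies, and by the transform of a smooth bump with small support. The product is the transform of a non-zero measure with arbitrarily small support, and it vanishes on the spectrum.

*Part 2.* For an integer $s\ge1$, let $\mathcal F_s$ be the set of all $\hat\mu$ with $\operatorname{supp}\mu\subset B_s$, $\|\mu\|\le1$ and $\max_{B_1}|\hat\mu|\ge1/s$. It suffices to show that, almost surely, no member of $\mathcal F_s$ vanishes at all $\lambda_i$.

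Let $R$ be large and $F\in\mathcal F_s$. Take $x_0\in B_1$ with $|F(x_0)|\ge1/s$. Apply (B8b) to $F/F(x_0)$ on each real line through $x_0$, with $\rho=3R$ and $\eta$ a small multiple of $R^{-d}$, and integrate in polar coordinates. For $p=\lceil CR\log R\rceil$ with $C=C(s,d,M)$, this gives
$$\operatorname{vol}\{x\in B_{2R}:|F(x)|\le2e^{-p}\}\le\frac1{2M}.$$

On $B_{2R}$, the Taylor polynomial of $F$ of degree $p-1$ has error at most $(2sR)^p/p!\le e^{-p}/2$. So some polynomial $P$ of degree at most $p$, with coefficients in $\mathbb Q+\mathrm i\mathbb Q$, is within $e^{-p}$ of $F$ there. Suppose that $F$ vanishes at the $n=n(R)$ points $\lambda_i$ with $|b_i|\le R$. Then the set $Z_P=\{x\in B_{2R}:|P(x)|^2\le e^{-2p}\}$ contains all of them and has volume at most $1/(2M)$.

We bound the probability that such a set exists by the symmetrisation argument of Vapnik and Chervonenkis (1971). Let $\lambda_i'$ be independent copies of the $\lambda_i$. Each lies in a given set of that volume with probability at most $1/2$. By Markov's inequality, at least $n/4$ of them lie outside it with probability at least $1/3$.

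Now swap each pair $(\lambda_i,\lambda_i')$ independently with probability $1/2$. For a fixed set, the probability that all first points lie inside and at least $n/4$ second points lie outside is at most $2^{-n/4}$. By (B8c), the sets $Z_P$ have at most $(2en/D)^D$ traces on the $2n$ points, where $D=\binom{2p+d}d=O((R\log R)^d)$. The probability in question is thus at most $3(2en/D)^D2^{-n/4}$. This tends to $0$ along radii with $n/D\to\infty$. ∎

## Appendix B. Background Material

A psh function $u$ has Lelong number at least $\alpha$ at $x$ if $u(z)\le\alpha\log|z-x|+O(1)$ near $x$. In that case, $u(z)\le\alpha\log(|z-x|/\rho)+\sup_{|w-x|<\rho}u(w)$ on any ball of centre $x$ and radius $\rho$ in its domain.

**(B1) Lelong envelope** (Lárusson and Sigurdsson, 1998, 2003). Let $X\subset\mathbb C^n$ be a domain and $\alpha:X\to[0,\infty)$ any function. Let
$$v(x)=\inf_f\ \sum_{|a|<1}\alpha(f(a))\,(\operatorname{mult}_af)\log|a|,$$
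where $f$ runs over the holomorphic maps from a neighbourhood of the closed disc to $X$ with $f(0)=x$. Then $v$ is the largest non-positive psh function on $X$, possibly identically $-\infty$, with Lelong number at least $\alpha(x)$ at every $x$.

**(B2) Minimum principle** (Kiselman, 1978). Let $X\subset\mathbb C^d\times\mathbb C$ be a convex domain invariant under imaginary translations of the last variable $w$. If $v$ is psh on $X$ and independent of $\operatorname{Im}w$, then $\inf_wv(z,w)$ is psh or identically $-\infty$ on the projection of $X$.

**(B3) $L^2$ estimates.**
(a) If $\psi$ is psh on a ball $U\subset\mathbb C^d$ of centre $\xi$ and $\psi(\xi)>-\infty$, there is a holomorphic $f$ on $U$ with $f(\xi)=1$ and $\int_U|f|^2e^{-\psi}dV\le Ce^{-\psi(\xi)}$. The constant depends only on $d$ and the radius (Ohsawa and Takegoshi, 1987).
(b) Let $\psi$ be psh on a pseudoconvex domain, and $g$ a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\psi}dV<\infty$. Then $\bar\partial s=g$ has a solution with $\int|s|^2e^{-\psi}(1+|z|^2)^{-2}dV\le\int|g|^2e^{-\psi}dV$ (Hörmander, 1990, Theorem 4.4.2).

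**(B4) Siu's theorem** (Siu, 1974). The set where a psh function has Lelong number at least $1$ is analytic.

**(B5) Pick's theorem** (see Agler and McCarthy, 2002). Let $a_j$ be finitely many distinct points of the open disc. There is a holomorphic $g$ on the disc with $\operatorname{Re}g\ge0$ and $g(a_j)=w_j$ iff $[(w_i+\bar w_j)/(1-a_i\bar a_j)]$ is positive semi-definite.

**(B6) Beurling–Malliavin theorem** (Beurling and Malliavin, 1967). The density of a locally finite set $T\subset\mathbb R$ is the supremum of the $D\geq0$ for which there are disjoint bounded intervals $I_j$ with
$$\#(T\cap I_j)\ge D|I_j|\qquad\text{and}\qquad\sum_j\frac{|I_j|^2}{1+\operatorname{dist}(0,I_j)^2}=\infty .$$
The supremum of the $r$ such that the $e_t$, $t\in T$, span a dense subspace of $C([-r,r])$ is $\pi$ times this density.

**(B7) Growth along rays** (Boas, 1954, Chapter 7). Let $\nu\ne0$ be a compactly supported measure on $\mathbb R$ and $b=\max\operatorname{supp}\nu$. Then $R^{-1}\log|\hat\nu(Re^{\mathrm i\alpha})|\to b\sin\alpha$ for almost every $\alpha\in(0,\pi)$.

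**(B8) Sublevel sets.**
(a) If a real polynomial $P$ of degree at most $p$ has maximum modulus $1$ on a ball $B\subset\mathbb R^d$, then $\operatorname{vol}\{x\in B:|P(x)|\le t\}\le4d\,t^{1/p}\operatorname{vol}B$ (Brudnyi and Ganzburg, 1973).
(b) Let $f$ be holomorphic on $|\zeta|\le2e\rho$, with $f(0)=1$ and $|f|\le e^H$, and let $0<\eta<1$. Then $\log|f|\ge-H\log(15e^3/\eta)$ on $|\zeta|\le\rho$, outside discs whose radii sum to at most $\eta\rho$ (Levin, 1996, Lecture 11).
(c) If $g$ ranges over a $D$-dimensional space of real functions, the sets $\{g\ge0\}$ have at most $(em/D)^D$ traces on any $m\ge D$ points (see Devroye et al., 1996, Chapter 13).
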